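# The oracle decides how locally a spatial regret controller can be designed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regret compares a distributed controller with an oracle that has additional communication links. The metric is well-posed whether the oracle is $\mathcal H_2$-, $\mathcal H_\infty$- or $\mathcal L_1$-optimal. We show that these choices require very different numbers of rounds of neighbor-to-neighbor communication during design. We consider linear controllers on undirected graphs, in the worst case over uniformly bounded, stable and regular plants. Against a $\delta$-optimal oracle, minimizing regret even to a fixed small accuracy takes order $\delta^{-1/2}$ rounds for $\mathcal H_\infty$ and $\delta^{-1}$ rounds for $\mathcal L_1$, capped at the diameter. These lower bounds hold on every connected graph and for every oracle graph. For exact oracles they reach half the diameter, up to an additive constant. On doubling graphs, such as grids, both exponents are attained. On the same graphs, regret against the exact $\mathcal H_2$ oracle can be minimized to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ rounds, whatever the network size. This rate is optimal when the oracle links all nodes within six hops.

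## I. Introduction

In a large network such as a power grid, the model is often as dispersed as the measurements. Each operator knows its own subsystem and must communicate to learn about the others. A synthesis method is fully scalable only if each subcontroller can be designed from the model of a neighborhood that does not grow with the network.

Martinelli, Martin, Ferrari-Trecate and Furieri [1], [2] proposed designing distributed controllers by minimizing *spatial regret*, the largest loss relative to an oracle with a richer communication graph. A data-driven version appears in [3]. The oracle may minimize any of the $\mathcal H_2$, $\mathcal H_\infty$ and $\mathcal L_1$ norms [1, Th. 1], and the experiments in [1] use the last two. For finite-energy disturbances ($q=2$), [1] obtains a semidefinite program, which it regards as too coupled to distribute. For persistent disturbances ($q=\infty$), it minimizes an upper bound by ADMM. That algorithm still exchanges variables across the whole network and searches over a common scalar. We ask how much of this global coordination can be removed.

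Design with limited model information has been studied for linear-quadratic [4] and $\mathcal H_\infty$ [5] costs. For quadratic costs, exponential spatial decay results justify local architectures [6], [7]. The closest work on worst-case objectives concerns max-min linear programs in the local model of computation [8]. Floréen et al. [9] average local solutions to obtain error $O(1/r)$ at radius $r$ on grids, and [9], [10] prove lower bounds by comparing locally identical instances. In these works the objective is built from local data. Spatial regret instead contains the minimizer of a second, network-wide problem.

***Contributions:*** We bound the number of rounds needed to minimize regret to accuracy $\varepsilon$ against a $\delta$-optimal oracle. For $\delta\le\varepsilon<1/400$ and the plants of Assumption 1, the orders of growth are as follows, each capped at the diameter.

| | Oracle | Objective | Necessary | Sufficient |
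|---|---|---|---|---|
| (a) | exact $\mathcal H_2$ | $\operatorname{SpReg}_2$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| (b) | $\delta$-optimal $\mathcal H_\infty$ | $\operatorname{SpReg}_2$ | $\delta^{-1/2}$ | $(\varepsilon\delta)^{-1/2}$ |
| (c) | $\delta$-optimal $\mathcal L_1$ | $\operatorname{SpReg}_\infty$ | $\delta^{-1}$ | $(\varepsilon\delta)^{-1}$ |
| (d) | $\delta$-optimal $\mathcal L_1$ | upper bound of [1] | $\delta^{-1}$ | $\delta^{-1}$ |

The lower bounds hold on every connected graph. In (b)–(d) they hold for every oracle graph, even if the oracle is chosen after the controller. In (a), the oracle graph must link all nodes within six hops. The upper bounds hold on doubling graphs, for every oracle graph.

Thus network-wide communication is unavoidable with exact $\mathcal H_\infty$ or $\mathcal L_1$ oracles, even on a path and at constant accuracy. The case $q=2$, however, can be distributed to any accuracy on doubling graphs. With an $\mathcal H_2$ oracle, it is the only one of the four problems that remains local when the oracle is exact.

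Our lower bounds use the indistinguishability method of [8]–[10], and our $q=\infty$ design adapts the averaging in [9]. For $q=2$ we use a quadratic partition of unity, as in the IMS localization formula [11] and in operator norm localization [12]. The additional step is a correction that cancels the first-order error caused by gluing different local controllers. Decay of inverses is obtained by polynomial approximation, following [13].

***Paper organization:*** Section II defines local design. Section III proves the lower bounds and derives the upper bounds. Section IV concludes. The Appendix contains the gluing arguments.

***Notation:*** For a system $X$, we write $X_t$ for its impulse response at lag $t$, also called a tap, and $X^{[i,j]}$ for its block from node $j$ to node $i$. Further, $\|X\|_\infty=\sup_\omega\|X(e^{j\omega})\|$, and $\|X\|_{\mathcal L_1}$ is the largest absolute row sum of the impulse response, summed over all lags. Both norms are also used for noncausal systems. The graph $\mathcal G$ is finite, connected and undirected, with distance $d$, diameter $D$ and balls $B(i,r)$. A system has *bandwidth* $\beta$ if $X^{[i,j]}=0$ whenever $d(i,j)>\beta$. Positive constants $c,C$ may change from line to line.

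## II. Problem Formulation

Consider the plant
$$
\begin{bmatrix}x_{t+1}\\ z_t\\ y_t\end{bmatrix}
=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}.
$$
As in [1], it is network-structured on $\mathcal G$: all matrices have bandwidth one, and $B_2,D_{12}$ are block-diagonal. Local signals may have dimension zero, so a node need not carry sensors or actuators. The *data* of node $i$ are the $i$-th block rows of these matrices. Write $T,U,V$ for the transfer matrices $\mathbf P_{11},\mathbf P_{12},\mathbf P_{21}$, which map $w$ to $z$, $u$ to $z$, and $w$ to $y$.

**Assumption 1.** For a fixed $L\ge1$, all local dimensions and the spectral norms of all state-space matrices are at most $L$, and $\|A^t\|\le Le^{-t/L}$ for $t\ge0$. Moreover, $U^*U\succeq I/L$ and $VV^*\succeq I/L$ on the unit circle.

The last two conditions are the usual regularity conditions of optimal control, made uniform in the network size.

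Following [1, Prop. 1], let $\mathtt{NS}(\mathcal G)_{\rm stab}$ be the set of stable, proper, real-rational Youla parameters with $Q_t^{[i,j]}=0$ for $t<d(i,j)$. For a supergraph $\hat{\mathcal G}\supseteq\mathcal G$ on the same nodes, define $\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$ using distances in $\hat{\mathcal G}$. The closed loop is $F(Q)=T+UQV$. Given an oracle $\hat Q\in\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$, put $F=F(Q)$ and $\hat F=F(\hat Q)$. The objectives of [1] are
$$
\begin{aligned}
\operatorname{SpReg}_2(Q,\hat Q)&=\sup_{\|w\|_2=1}\big(\|Fw\|_2^2-\|\hat Fw\|_2^2\big)=\sup_\omega\lambda_{\max}(F^*F-\hat F^*\hat F),\\
\operatorname{SpReg}_\infty(Q,\hat Q)&=\sup_{\|w\|_\infty=1}\big(\|Fw\|_\infty-\|\hat Fw\|_\infty\big),\\
\operatorname{UB}(Q,\hat Q)&=\|F-\hat F\|_{\mathcal L_1}\ \ge\ \operatorname{SpReg}_\infty(Q,\hat Q).
\end{aligned}
$$
The frequency-domain identity is [1, Lemma 1].

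Each row of the table specifies an objective $J$ and a set of *admissible* oracles. In (a), an admissible oracle minimizes $\|\hat F\|_{\mathcal H_2}$ over $\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$. In (b), $\|\hat F\|_\infty^2$ must be within $\delta$ of its infimum over this set. In (c) and (d), the same is required of $\|\hat F\|_{\mathcal L_1}$. The *excess* of $Q$ against $\hat Q$ is
$$
J(Q,\hat Q)-\inf_{Q'\in\mathtt{NS}(\mathcal G)_{\rm stab}}J(Q',\hat Q).
$$
Throughout, $p=2$ when $q=2$, and $p=1$ when $q=\infty$.

**Definition 1.** A *rule of radius $r$* assigns a Youla parameter to each plant satisfying Assumption 1, so that its $i$-th block row depends only on the data in $B(i,r)$. The rule may depend arbitrarily on $\mathcal G$, $\hat{\mathcal G}$, $L$ and the local dimensions.

These are exactly the designs computable in $r$ rounds of communication between neighbors in $\mathcal G$, with unrestricted messages and local computation. The controller is implemented as $u=Q(y-\mathbf P_{22}u)$, where $\mathbf P_{22}$ maps $u$ to $y$.

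**Definition 2.** For $\varepsilon>0$, the *design radius* $r^\star$ is the least radius of a rule with the following property. For every plant that has an admissible oracle, the rule returns a $Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$ whose excess is at most $\varepsilon$ against at least one admissible oracle.

**Remark 1.** The rule need not compute the oracle, and it is judged against the admissible oracle most favorable to it. Lower bounds on $r^\star$ therefore do not depend on how ties between oracles are broken.

## III. Main results

We first prove the lower bounds, in which all constants are absolute. We then construct local rules.

### A. Lower bounds for $\mathcal H_\infty$ and $\mathcal L_1$ oracles

**Theorem 1.** There are constants $L_0,c_0>0$ such that the following holds. Let $L\ge L_0$, let $m\ge1$ be an integer with $8m+6\le D$, and let $\hat{\mathcal G}$ be any supergraph of $\mathcal G$. For each of problems (b)–(d), there are two plants satisfying Assumption 1 such that:

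1. Each has a unique optimal oracle. It belongs to $\mathtt{NS}(\mathcal G)_{\rm stab}$, so zero regret against it is attainable.
2. If $0\le\delta\le c_0m^{-p}$, then every rule of radius less than $4m$ has, on one of the two plants, excess at least $1/400$ against every admissible oracle.

All our examples share one layout. Fix a shortest path $v_0,\dots,v_{8m+6}$ and put $n=2m+1$. Each scalar signal has an index $i\in\{0,\dots,n\}$ and, unless stated otherwise, is located at $v_{4i}$. Indices $0<i<n$ are *interior*. The plants have the form
$$
z=\mathrm z^{-7}\bar Tw+\mathrm z^{-\tau}\bar Uu,\qquad y=\bar Vw,\qquad \tau\in\{6,7\}.\tag{1}
$$
Here $\bar V$ selects components of $w$, each measured where it is located. The constant matrices $\bar T,\bar U$ have bounded entries and couple only indices differing by at most one.

To realize (1), join each such input-output pair by a shift register of length $7$ or $\tau$ laid along the path, and apply the gain at the output node. This requires a bounded number of states per node. It gives $\|A\|\le1$ and $A^7=0$. In every example, $\bar U^\top\bar U\succeq I$ and $\bar V\bar V^\top=I$. Assumption 1 therefore holds for all $L$ above an absolute constant $L_0$.

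The two plants are labeled by $\sigma=\pm1$. The sign enters only the gains into outputs of index $0$ or at least $2m$. Hence **a rule of radius less than $4m$ returns the same row at $v_{4m}$ for both plants**. Moreover, every link has a delay, so $Q_0$ is block-diagonal on every supergraph.

**The case $q=2$.** The idea is to let a change of order $1/m$ at the ends of the path force a change of order one in the optimal gain at its center. Define
$$
\eta_i=\tfrac16\max\{2^{-|i-m|},1/n\},\qquad H=\operatorname{diag}(\eta_0,\dots,\eta_n).
$$
Then $\eta_i\le\eta_m=1/6$ and $\sum_i\eta_i\le1$, and consecutive values differ by a factor of at most two.

Let $Z$ be the skew-symmetric tridiagonal matrix with $Z(i+1,i)=k_i$, where $k_i=1$ for even $i$ and $k_i=1/2$ for odd $i$. As in the Su–Schrieffer–Heeger chain [14], the alternation keeps $Z$ away from singularity. Indeed, since $n+1$ is even, $Z$ is an orthogonal matrix plus a matrix of norm $1/2$. Therefore
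$$
\|(Z+\sigma H)v\|\ge\|v\|/3\qquad\text{for all }v.\tag{2}
$$

Put $S=H^{1/2}ZH^{-1/2}$ and $S_\sigma=S+\sigma H$. Since $SH$ is skew-symmetric, $S_\sigma S_\sigma^\top=SS^\top+H^2$ for both signs.

Let $|S|$ denote the entrywise absolute value. The two nonzero entries in an interior column of $S$ have opposite signs. Thus $SS^\top+|S||S|^\top$ is diagonal, and its entries are at most $5$. There is consequently a diagonal matrix $\Lambda\succeq I$, independent of $\sigma$, such that
$$
\Gamma_\sigma=\begin{bmatrix}S_\sigma&|S|&\Lambda\end{bmatrix}
\quad\text{satisfies}\quad\Gamma_\sigma\Gamma_\sigma^\top=7I.\tag{3}
$$

Let $E:\mathbb R^{n-1}\to\mathbb R^{n+1}$ be the inclusion of the interior coordinates, and let $H_\partial=(I-EE^\top)H$. The plant has $w=(w^1,w^2,w^3)$, $\tau=7$ and
$$
\bar T=\begin{bmatrix}S+\sigma H_\partial&|S|&\Lambda\end{bmatrix},\qquad
\bar U=E,\qquad y=E^\top w^1.\tag{4}
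$$
The static diagonal parameter $Q^\sigma=\sigma E^\top HE$ yields $F(Q^\sigma)=\mathrm z^{-7}\Gamma_\sigma$. The next lemma shows that every nearly optimal parameter is close to it.

**Lemma 1.** For plant (4), let $Q$ be stable and causal with $Q_0$ diagonal. Put $\Delta=E(Q-Q^\sigma)E^\top$. Then
$$
\|F(Q)\|_\infty^2\ge7+\frac c{m^2}\sum_{i,j}\Big(\frac1{\eta_i}+\frac1{\eta_j}\Big)\sum_{t\ge0}\Delta_t(i,j)^2.\tag{5}
$$

*Proof.* We construct a weight under which $Q^\sigma$ is $\mathcal H_2$-optimal. Set
$$
\alpha_{-1}=1,\qquad \alpha_i=\alpha_{i-1}\frac{1-3\sigma\eta_i}{1+3\sigma\eta_i}\quad(0\le i\le n).
$$
Since $3\eta_i\le1/2$, we have $|\log(\alpha_i/\alpha_{i-1})|\le8\eta_i$. Hence $e^{-8}\le\alpha_i\le e^8$.

Let $W$ be symmetric and tridiagonal, with
$$
W(i,i)=3(\alpha_{i-1}+\alpha_i),\qquad W(i,i+1)=\alpha_i/k_i.
$$
Diagonal dominance gives $W\succeq2e^{-8}I$. For interior $i$,
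$$
\big(W(Z+\sigma H)\big)(i,i)=\alpha_i-\alpha_{i-1}+3\sigma\eta_i(\alpha_{i-1}+\alpha_i)=0.
$$
Put $M=H^{-1/2}WH^{-1/2}$. Since $S_\sigma=H^{1/2}(Z+\sigma H)H^{-1/2}$, the interior diagonal entries of $MS_\sigma$ vanish. The matrix $\Delta_0$ is diagonal and supported on interior indices. Together with (2) and $1/\eta_i\le6n$, this gives
$$
\operatorname{tr}(\Delta_0MS_\sigma)=0,\quad M\succeq cH^{-1},\quad
S_\sigma^\top MS_\sigma\succeq cH^{-1},\quad \operatorname{tr}M\le Cm^2.\tag{6}
$$

Now $F=F(Q)=\mathrm z^{-7}(\Gamma_\sigma+[\Delta\ \ 0\ \ 0])$. Parseval's identity, (3) and (6) yield
$$
\|F\|_\infty^2\operatorname{tr}M\ge\sum_t\operatorname{tr}(F_t^\top MF_t)
=7\operatorname{tr}M+\sum_t\operatorname{tr}(\Delta_t^\top M\Delta_t).
$$
Next, put $M'=\Gamma_\sigma^\top M\Gamma_\sigma/7$. Then $\operatorname{tr}M'=\operatorname{tr}M$ and $M'\Gamma_\sigma^\top=\Gamma_\sigma^\top M$. The cross term vanishes again, so
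$$
\|F\|_\infty^2\operatorname{tr}M\ge\sum_t\operatorname{tr}(F_tM'F_t^\top)
=7\operatorname{tr}M+\tfrac17\sum_t\operatorname{tr}(\Delta_tS_\sigma^\top MS_\sigma\Delta_t^\top).
$$
Adding these inequalities and applying (6) proves (5). ∎

*Proof of Theorem 1 for (b).* By Lemma 1, $Q^\sigma$ is the unique optimal oracle, with value $7$.

Let $Q$ be returned by the rule. Its gain $a=Q_0(m,m)$ is the same for both plants. Choose $\sigma$ with $\sigma a\le0$, so that $|a-\sigma/6|\ge1/6$. For any admissible oracle $\hat Q$, the deviation $\hat\Delta=E(\hat Q-Q^\sigma)E^\top$ satisfies
$$
\sum_{i,j,t}(\eta_i^{-1}+\eta_j^{-1})\hat\Delta_t(i,j)^2\le Cm^2\delta.\tag{7}
$$

Consider the impulse $\bar w=(e_m,0,-\Lambda^{-1}S_\sigma e_m)$. It satisfies $\Gamma_\sigma\bar w=0$ and $\|\bar w\|_2^2\le3$. Therefore
$$
\|F(Q)\bar w\|_2^2\ge(a-\sigma/6)^2\ge\tfrac1{36},\qquad
\|F(\hat Q)\bar w\|_2^2\le Cm^2\delta.
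$$
For small $c_0$, this gives $\operatorname{SpReg}_2(Q,\hat Q)\ge1/200$.

It remains to exhibit a controller on $\mathcal G$ with smaller regret. Obtain $Q'$ from $\hat Q$ by deleting the taps that $\mathcal G$ forbids. These taps are off-diagonal, so they are also taps of $\hat\Delta$. Since $\eta_i^{-1}\ge6|i-m|$, the number deleted from entry $(i,j)$ is at most
$$
4|i-j|\le\eta_i^{-1}+\eta_j^{-1}.
$$
Bound the spectral norm by the Frobenius norm and apply Cauchy–Schwarz to each entry. By (7), $\zeta=\|Q'-\hat Q\|_\infty$ satisfies $\zeta^2\le Cm^2\delta$. Hence
$$
\operatorname{SpReg}_2(Q',\hat Q)\le2\sqrt{7+\delta}\,\zeta+\zeta^2\le1/400
$$
for small $c_0$. The excess of $Q$ is thus at least $1/400$. ∎

**The case $q=\infty$.** Each interior index has an input $u_i$ and a measurement $y_i=w_i^1$. Use the abbreviations $u_0=\sigma w_0^1$ and $u_n=\sigma w_n^1$, and define
$$
\begin{aligned}
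z_i^1&=\mathrm z^{-7}\big(w_i^1-u_i+w_{i+1}^1+u_{i+1}+w_i^2\big),&&0\le i<n,\\
z_i^2&=\mathrm z^{-7}(u_i+w_i^3),&&0<i<n.
\end{aligned}\tag{8}
$$
The parameter $Q^\sigma=\sigma I$ gives $\|F(Q^\sigma)\|_{\mathcal L_1}=3$.

**Lemma 2.** For plant (8), every stable causal $Q$ with $Q_0$ diagonal satisfies
$$
\|Q-Q^\sigma\|_{\mathcal L_1}\le2n\big(\|F(Q)\|_{\mathcal L_1}-3\big).
$$

*Proof.* Extend $\Delta=Q-Q^\sigma$ by zero to indices $0$ and $n$. Put $e=\|F(Q)\|_{\mathcal L_1}-3$ and
$$
s_i=\Delta_0(i,i),\qquad h_i=\sum_{t\ge1}\sum_j|\Delta_t(i+1,j)-\Delta_t(i,j)|.
$$
The row of $z_i^1$ has norm $|1-\sigma-s_i|+|1+\sigma+s_{i+1}|+1+h_i$. Thus
$$
s_{i+1}-s_i+h_i\le e\qquad(0\le i<n).
$$
Since $s_0=s_n=0$, summing gives $\sum_ih_i\le ne$, and in particular $e\ge0$. Summing from either end gives $|s_i|\le ne$. By telescoping, the taps of positive lag in any row of $\Delta$ have total magnitude at most $\sum_ih_i$. ∎

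*Proof of Theorem 1 for (c) and (d).* By Lemma 2, $Q^\sigma$ is the unique optimal oracle. Since $\|U\|_{\mathcal L_1}\le2$ and $\|V\|_{\mathcal L_1}=1$, every admissible oracle satisfies
$$
\operatorname{SpReg}_\infty(Q^\sigma,\hat Q)\le\operatorname{UB}(Q^\sigma,\hat Q)\le4n\delta.
$$
Again let $a=Q_0(m,m)$ be the gain returned by the rule, and choose $\sigma$ with $\sigma a\le0$.

Take the impulse $\bar w$ with $w^1=e_m/2$ and with $w^2,w^3$ chosen so that $F(Q^\sigma)\bar w=0$. Then $\|\bar w\|_\infty=1$. Under $Q$, the output $z_m^2$ equals $(a-\sigma)/2$ at time $7$. Hence
$$
\operatorname{UB}(Q,\hat Q)\ge\operatorname{SpReg}_\infty(Q,\hat Q)\ge\tfrac12-4n\delta.
$$
Both excesses are at least $1/4$ when $\delta\le1/(96m)$. ∎

**Remark 2.** These plants have $\mathbf P_{22}=0$, so $Q$ is the controller itself. The proofs use locality only for the instantaneous gain of one subcontroller. They therefore also cover rules that return local state-space matrices. For a randomized rule, this gain has the same distribution on both plants, and the conclusion holds on one of them with probability at least $1/2$.

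### B. Lower bound for the $\mathcal H_2$ oracle

Relocating the sensors in (4) lets the oracle reject all disturbances, while controllers on $\mathcal G$ still face the problem of Lemma 1.

**Theorem 2.** Let $L\ge L_0$ and let $m\ge1$ be an integer with $8m+6\le D$. Suppose that $\hat{\mathcal G}$ links all nodes within distance six. In problem (a), every rule of radius less than $4m$ has excess at least $c/m^2$ on some plant satisfying Assumption 1.

*Proof.* Use (1) with $\bar T$ from (4), $\bar U=I$, $\bar V=I$ and $\tau=6$. Keep $u_i,z_i$ at $v_{4i}$. Place each interior $w_i^1$ at $v_{4i+1}$, and every other disturbance of index $i$ at $v_{4i+2}$.

The parameter $\hat Q=-\mathrm z^{-1}\bar T$ uses links of length at most six and gives $\hat F=0$. It is the unique optimal oracle, and $\operatorname{SpReg}_2(Q,\hat Q)=\|F(Q)\|_\infty^2$.

For $Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$, the tap $Q_1$ can contain only the gains $a_i$ from $w_i^1$ to $u_i$, for interior $i$. The tap of $F(Q)$ at lag $7$ is therefore that of plant (4) under the static parameter $\operatorname{diag}(a_i)$. The $\mathcal H_\infty$ norm dominates the norm of each tap, so Lemma 1 gives
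$$
\|F(Q)\|_\infty^2\ge7+cm^{-2}(a_m-\sigma/6)^2.
$$
The value $7$ is attained by taking $a_i=\sigma\eta_i$ and all other taps zero. The rule returns the same $a_m$ for both signs. Choosing $\sigma$ with $\sigma a_m\le0$ completes the proof. ∎

### C. Distributed computation

**Assumption 2.** The graph $\mathcal G$ is $\kappa$-doubling: for every $r>0$, each ball of radius $2r$ is covered by $\kappa$ balls of radius $r$.

Paths, rings and rectangular grids of fixed dimension satisfy this assumption with $\kappa$ independent of their size. From now on, all constants, including those in $O(\cdot)$, depend only on $\kappa$ and $L$.

**Theorem 3.** Under Assumptions 1 and 2, let $\hat{\mathcal G}$ be any supergraph and let $0<\delta\le\varepsilon\le1$. The design radii of problems (a)–(d) are, respectively,
$$
O(\varepsilon^{-1/2}),\qquad O\big((\varepsilon\delta)^{-1/2}\big),\qquad
O\big((\varepsilon\delta)^{-1}\big),\qquad O(\delta^{-1}).
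$$

The rules solve convex problems on overlapping balls of radius $O(R)$ and blend the solutions. Their error depends on the spatial extent of the benchmark, which we measure as follows.

**Definition 3.** A system $X$ has *scale* $b\ge1$ if $\|X\|_\infty=O(1)$ and, for every $s\ge1$, some system $X'$ of bandwidth $sb$ satisfies $\|X-X'\|_\infty=O(s^{-3})$.

Sums, products and adjoints of systems of scale $b$ have scale $b$. So does any system of norm $O(1)$ and bandwidth $O(b)$.

For a benchmark closed loop $\hat F$, write
$$
\rho_2(Q)=\sup_\omega\lambda_{\max}\big(F(Q)^*F(Q)-\hat F^*\hat F\big),\qquad
\rho_\infty(Q)=\sup_{\|w\|_\infty\le1}\big(\|F(Q)w\|_\infty-\|\hat Fw\|_\infty\big).
$$
Below, "norm" means $\|\cdot\|_\infty$ for $q=2$ and $\|\cdot\|_{\mathcal L_1}$ for $q=\infty$.

**Proposition 1.** Under Assumptions 1 and 2, let $\mathcal G'\supseteq\mathcal G$ and $1\le b\le R$. Suppose that either $\hat F=0$, or $\hat F=F(\hat Q)$, where:

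- $\hat Q$ is produced by a rule of radius $O(R)$, and has bandwidth $O(R)$ and norm $O(1)$;
- $\hat Q$ has scale $b$ if $q=2$, and bandwidth $O(b)$ if $q=\infty$.

Then a rule of radius $O(R)$ returns a $Q\in\mathtt{NS}(\mathcal G')_{\rm stab}$ of bandwidth $O(R)$ and norm $O(1)$ such that
$$
\rho_q(Q)\le\inf_{\mathtt{NS}(\mathcal G')_{\rm stab}}\rho_q+C(b/R)^p.
$$
For $q=\infty$ and $\hat F=0$, the conclusion also holds with $T$ replaced by $-U\hat QV$, for any $\hat Q$ satisfying the first condition.

**Lemma 3.** Under Assumptions 1 and 2, for each integer $\ell\ge1$, a rule of radius $O(\ell^2)$ returns a parameter $\hat Q^{(\ell)}$ of bandwidth $O(\ell^2)$ and scale $1$, uniformly in $\ell$. The $\mathcal H_2$-optimal oracle satisfies $\|\hat Q-\hat Q^{(\ell)}\|_\infty\le Ce^{-c\ell}$.

Lemma 3 is proved in Appendix B, and Proposition 1 in Appendices C–E.

*Proof of Theorem 3.* For (a), apply Proposition 1 with $\mathcal G'=\mathcal G$, $b=1$ and benchmark $\hat Q^{(\ell)}$, where $\ell=\lceil\sqrt R\rceil$. Replacing this benchmark by the exact oracle changes the regret of every controller by at most $Ce^{-c\sqrt R}$. The excess is thus $O(R^{-2})$.

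For (b)–(d), first apply Proposition 1 with $\mathcal G'=\hat{\mathcal G}$, $\hat F=0$, $b=1$ and $R=R_1=C\delta^{-1/p}$. This produces a $(\delta/2)$-optimal oracle $\hat Q$ of radius and bandwidth $O(R_1)$ and norm $O(1)$.

For (b) and (c), apply the proposition again with this oracle, $\mathcal G'=\mathcal G$, $b=R_1$ and $R=CR_1\varepsilon^{-1/p}$. This minimizes $\rho_q$ to within $\varepsilon/2$, which settles (b). In (c), homogeneity gives $\rho_\infty=\max\{\operatorname{SpReg}_\infty,0\}$. Also, for every $Q'\in\mathtt{NS}(\mathcal G)_{\rm stab}$,
$$
\operatorname{SpReg}_\infty(Q',\hat Q)\ge\|F(Q')\|_{\mathcal L_1}-\|F(\hat Q)\|_{\mathcal L_1}\ge-\delta/2.
$$
The excess is therefore at most $(\varepsilon+\delta)/2\le\varepsilon$.

For (d), use the last assertion of Proposition 1 with $\mathcal G'=\mathcal G$, $b=1$ and $R=CR_1$. Its objective is $\operatorname{UB}(Q,\hat Q)$, and its error is $O(1/R)$, which is at most $\delta$ for large $C$. ∎

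**Corollary 1.** Let $L\ge L_0$, $0<\varepsilon<1/400$ and $0\le\delta\le\varepsilon$. Let $\underline r$ and $\overline r$ be the necessary and sufficient entries of a row of the table, with $1/0=\infty$. Then
$$
1+r^\star\ge c\min\{D,\underline r\},
$$
where $c$ is absolute and, in (a), $\hat{\mathcal G}$ is as in Theorem 2. Under Assumption 2, $r^\star\le\min\{D,C\overline r\}$. If $\delta=0$, then $r^\star\ge D/2-7$ in (b)–(d), on every connected graph.

*Proof.* Take the largest $m$ for which Theorem 1 or 2 gives excess greater than $\varepsilon$. Then $r^\star\ge4m$. If there is no such $m$, then $\min\{D,\underline r\}$ is bounded by an absolute constant. For $\delta=0$, take $m=\lfloor(D-6)/8\rfloor$; the claim is trivial if $D<14$. The upper bound follows from Theorem 3 and the fact that a rule of radius $D$ sees the whole plant. ∎

**Remark 3.** With $\hat F=0$, Proposition 1 minimizes the ordinary $\mathcal H_\infty$ and $\mathcal L_1$ costs on doubling graphs to any fixed accuracy, with a radius independent of $D$. The diameter bound thus comes from the comparison with the oracle. A locally designed controller can almost match the oracle's worst-case cost, yet respond very differently to individual disturbances.

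## IV. Conclusion

The three oracle criteria that make spatial regret well-posed are not interchangeable in distributed design. In the worst case, exact $\mathcal H_\infty$ and $\mathcal L_1$ oracles force communication over about half the diameter of any connected graph. On doubling graphs and at fixed small regret accuracy, an oracle tolerance $\delta$ reduces the radius to order $\delta^{-1/2}$ or $\delta^{-1}$, respectively, and no further. On those graphs, an exact $\mathcal H_2$ oracle needs only $O(\varepsilon^{-1/2})$ rounds.

The joint dependence on $\varepsilon$ and $\delta$ in (b) and (c) remains open. Our bounds count rounds, and do not address message sizes or the cost of solving the local convex problems. It would also be useful to identify physical classes of plants, such as swing models, in which the sensitivity behind Theorem 1 cannot occur.

## References

[1] D. Martinelli, A. Martin, G. Ferrari-Trecate, and L. Furieri, "A graph-informed regret metric for optimal distributed control," arXiv:2511.14280, 2025.

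[2] D. Martinelli, A. Martin, G. Ferrari-Trecate, and L. Furieri, "Closing the gap to quadratic invariance: a regret minimization approach to optimal distributed control," arXiv:2311.02068, 2023.

[3] V. Gupta, D. Martinelli, G. Ferrari-Trecate, L. Furieri, and A. Karimi, "Data-driven optimal distributed controller synthesis via spatial regret," arXiv:2605.02506, 2026.

[4] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] F. Farokhi, H. Sandberg, and K. H. Johansson, "Optimal H-infinity control design under model information limitations and state measurement constraints," arXiv:1307.5903, 2013.

[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

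[8] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[9] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," arXiv:0710.1499, 2007.

[10] P. Floréen, M. Hassinen, P. Kaski, and J. Suomela, "Tight local approximation results for max-min linear programs," arXiv:0804.4815, 2008.

[11] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[12] X. Chen, R. Tessera, X. Wang, and G. Yu, "Metric sparsification and operator norm localization," *Adv. Math.*, vol. 218, 2008.

[13] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[14] W. P. Su, J. R. Schrieffer, and A. J. Heeger, "Solitons in polyacetylene," *Phys. Rev. Lett.*, vol. 42, 1979.

## Appendix

### A. Decay estimates

Iterating Assumption 2 gives two facts. A ball of radius $r$ contains at most $C(1+r)^C$ nodes. A set of nodes pairwise more than $\beta$ apart has at most $\kappa^3$ members in any ball of radius $3\beta$.

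For $X\in\{T,U,V\}$, the tap $X_t$ has bandwidth $t+1$ and norm at most $Ce^{-ct}$. Its $i$-th block row depends only on data in $B(i,t+1)$. Hence the truncation $X_{\le\ell}$ to lags at most $\ell$ has error at most $Ce^{-c\ell}$ in both system norms. In particular, $T,U,V$ have scale $1$ and $\mathcal L_1$ norm $O(1)$.

The last two properties also hold for the possibly noncausal inverses
$$
U^+=(U^*U)^{-1}U^*,\qquad V^+=V^*(VV^*)^{-1}.
$$
To see this, fix a constant $h>0$ with $h\|U_{\le\ell}\|_\infty^2\le1$ for all $\ell$, and consider
$$
h\sum_{s<\ell}(I-hU_{\le\ell}^*U_{\le\ell})^sU_{\le\ell}^*.
$$
Its bandwidth and the magnitudes of its lags are $O(\ell^2)$. Replacing $U_{\le\ell}$ by $U$ changes it by at most $C\ell^2e^{-c\ell}$ in $\|\cdot\|_\infty$. The result is a partial sum of the Neumann series for $U^+$, which converges geometrically because $U^*U\succeq I/L$. Thus $U^+$ has scale $1$.

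Successive approximations differ by exponentially small taps, of which there are polynomially many in each row. Summing these differences gives $\|U^+\|_{\mathcal L_1}=O(1)$. The argument for $V^+$ is the same.

### B. Proof of Lemma 3

Let $\Pi$ be the orthogonal projection of square-summable matrix sequences onto the taps allowed by $\hat{\mathcal G}$. On its range, define
$$
\mathcal AX=\Pi(U^*UXVV^*),\qquad g=-\Pi(U^*TV^*).
$$
Since $\langle X,\mathcal AX\rangle=\|UXV\|_{\mathcal H_2}^2$, we have $L^{-2}I\preceq\mathcal A\preceq CI$. The unique minimizer of the $\mathcal H_2$ cost in this space is $\hat Q=\mathcal A^{-1}g$. Finite impulse responses are dense, so any admissible oracle equals $\hat Q$.

Define $\mathcal A_\ell\succeq0$ and $g_\ell$ in the same way from the truncations of $T,U,V$. Then $\|\mathcal A-\mathcal A_\ell\|\le Ce^{-c\ell}$. Fix a constant $h>0$ with $h\|\mathcal A_\ell\|\le1$ for all $\ell$, and put
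$$
\hat Q^{(\ell)}=h\sum_{s<\ell}(I-h\mathcal A_\ell)^sg_\ell,\qquad \hat Q^{(0)}=0.
$$

Split $g=\sum_jg^j$ and $g_\ell=\sum_jg_\ell^j$ into block columns. Local dimensions are bounded, so
$$
\|g^j\|_{\mathcal H_2}\le C,\qquad\|g^j-g_\ell^j\|_{\mathcal H_2}\le Ce^{-c\ell}.
$$
As in Appendix A, the contribution of $g_\ell^j$ to $\hat Q^{(\ell)}$ is within $Ce^{-c\ell}$ of $\mathcal A^{-1}g^j$ in $\mathcal H_2$ norm. This contribution has lags $O(\ell^2)$. Its nonzero rows and columns, and the data on which it depends, lie within $O(\ell^2)$ of $j$. The claims about radius and bandwidth follow.

Each scalar tap of $\hat Q^{(\ell+1)}-\hat Q^{(\ell)}$ is a sum of polynomially many terms of size at most $Ce^{-c\ell}$. Each row and column contains polynomially many nonzero taps. Bounding the spectral norm by row and column sums gives
$$
\|\hat Q^{(\ell+1)}-\hat Q^{(\ell)}\|_\infty\le Ce^{-c\ell}.
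$$
Since $\hat Q^{(\ell)}\to\hat Q$ in $\mathcal H_2$, summation proves the error bound and a uniform norm bound. Finally, for $s\ge1$, approximate $\hat Q^{(\ell)}$ by $\hat Q^{(\ell')}$ with $\ell'=\min\{\ell,\lfloor c\sqrt s\rfloor\}$. The bandwidth is at most $s$ and the error is at most $Ce^{-c\sqrt s}$. Thus $\hat Q^{(\ell)}$ has scale $1$. ∎

### C. The local rule of Proposition 1

Put $\theta=b/R$, and let $\rho^\star$ be the infimum in the proposition. The benchmark has norm $O(1)$, so $|\rho^\star|\le C$. If $\rho_q(Q)\le\rho_q(0)$, then $F(Q)$ has norm $O(1)$. Since $Q=U^+(F(Q)-T)V^+$, the infimum is unchanged by restricting the norm of $Q$ to a suitable constant $C_0$.

Choose a maximal set $\mathcal K$ of nodes pairwise more than $R$ apart. For $k\in\mathcal K$, define
$$
f_k(i)=\max\{2-d(i,k)/R,0\},\qquad
\varphi_k(i)=\frac{f_k(i)}{\big(\sum_{l\in\mathcal K}f_l(i)^2\big)^{1/2}}.
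$$
At each node, $O(1)$ of the $f_k$ are nonzero, and one is at least $1$. The unit vectors $\xi_i=(\varphi_k(i))_k$ therefore satisfy
$$
\|\xi_i-\xi_j\|\le Cd(i,j)/R,\qquad
\sum_k|\varphi_k(i)^2-\varphi_k(j)^2|\le Cd(i,j)/R.\tag{9}
$$
Functions on nodes act on signals by multiplication. Let $\chi_k$ be the indicator of $B(k,3R)$.

Appendices D and E define a convex local cost $g_k$ on a set of parameters in $\mathtt{NS}(\mathcal G')_{\rm stab}$ of norm at most $C_0$. Truncating $T,U,V$ at lag $R$ changes this cost by at most $Ce^{-cR}=O(\theta^p)$. After truncation, the cost depends only on data within $O(R)$ of $k$, because $\hat Q$ has radius and bandwidth $O(R)$.

For each $k$, select from these data a parameter $Q_k$ that minimizes the truncated cost to within $\theta^p$. In the rest of the Appendix, the subscript $k$ denotes a center, not a lag. Then
$$
g_k(Q_k)\le\inf g_k+C\theta^p.\tag{10}
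$$
The rule returns
$$
Q=\sum_k\varphi_kQ_k\varphi_k\quad(q=2),\qquad\qquad
Q=\sum_k\varphi_k^2Q_k\quad(q=\infty).\tag{11}
$$
Both operations preserve stability and the delay constraints. Row $i$ uses only centers within $2R$ of $i$, so the rule has radius $O(R)$.

### D. Proof of Proposition 1 for $q=2$

Use the local cost
$$
g_k(Q)=\sup_\omega\ \max_{v=\chi_kv,\ \|v\|=1}\big(\|\chi_kF(Q)v\|^2-\|\hat Fv\|^2\big).
$$
Since $g_k\le\rho_2$, (10) gives $g_k(Q_k)\le\gamma$ for every $k$, where $\gamma=\rho^\star+C\theta^2$.

All estimates below are uniform in frequency. On each signal space, define the isometry $\Phi v=(\varphi_kv)_k$. Write
$$
\widetilde X=\bigoplus_kX,\qquad\chi=\bigoplus_k\chi_k,\qquad\mathbf Q=\bigoplus_kQ_k.
$$
Then $Q=\Phi^*\mathbf Q\Phi$ has norm at most $C_0$ and bandwidth $4R$.

**Step 1: Localization.** We claim that every $X$ of scale $b$ satisfies
$$
\widetilde X\Phi-\Phi X=O(\theta),\qquad
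\Phi^*\widetilde X\Phi-X=O(\theta^2),\qquad
(I-\chi)\widetilde X\Phi=O(\theta^2).\tag{12}
$$
The third expression vanishes if $X$ has bandwidth $R$. Its bound therefore follows from Definition 3.

For the other two, first suppose that $X$ has bandwidth $\beta$ and norm at most one. Partition the nodes into cells by assigning each to its nearest member of a maximal set of nodes pairwise more than $\beta$ apart. Both expressions have $O(1)$ nonzero cell blocks in each block row and column. It suffices to bound one block.

Let $o$ be the center of one of its two cells, and put $Ev=\Phi v-\xi_o\otimes v$. By (9), $E$ has norm $O(\beta/R)$ on both cells. Using $\langle\xi_i,\xi_j\rangle-1=-\frac12\|\xi_i-\xi_j\|^2$, one checks entrywise that
$$
\widetilde X\Phi-\Phi X=\widetilde XE-EX,\qquad
\Phi^*\widetilde X\Phi-X=E^*\widetilde XE-\tfrac12(E^*EX+XE^*E).
$$
The corresponding blocks have norms $O(\beta/R)$ and $O(\beta^2/R^2)$.

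A general $X$ of scale $b$ is a sum over $s\ge0$ of systems of bandwidth $2^sb$ and norm $O(8^{-s})$. Summing the two bounds proves (12).

**Step 2: Cancellation of the first-order error.** For $X\in\{V,U^*\}$, let $X^+=X^*(XX^*)^{-1}$ and define
$$
Y_X=\Phi+\widetilde{X^+}(\Phi X-\widetilde X\Phi).
$$
Then $\widetilde XY_X=\Phi X$ holds exactly. By Appendix A, (12) applies to $X$, $X^+$, their adjoints and $X^+X$. It gives $Y_X-\Phi=O(\theta)$ and $(I-\chi)Y_X=O(\theta^2)$. It also gives
$$
\Phi^*(Y_X-\Phi)=X^+(X-\Phi^*\widetilde X\Phi)+O(\theta^2)=O(\theta^2).
$$

Let $Y,Y'\in\{Y_V,Y_{U^*}\}$, and let $N$ be a system of scale $b$ and compatible dimensions. Then
$$
Y^*\widetilde NY'=N+O(\theta^2).\tag{13}
$$
Indeed, expand $Y$ and $Y'$ around $\Phi$. The leading term is covered by (12), and the product of the two corrections is $O(\theta^2)$. One cross term is
$$
\Phi^*\widetilde N(Y'-\Phi)=N\Phi^*(Y'-\Phi)+O(\theta^2)=O(\theta^2),
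$$
and the other is bounded in the same way.

**Step 3: The regret bound.** Put $\mathbf F=\bigoplus_kF(Q_k)=\widetilde T+\widetilde U\mathbf Q\widetilde V$. By Step 2,
$$
Y_{U^*}^*\mathbf FY_V=Y_{U^*}^*\widetilde TY_V+U\Phi^*\mathbf Q\Phi V=F(Q)+O(\theta^2).
$$
Inserting $\chi$ on both sides of $\mathbf F$ adds an error $O(\theta^2)$. Also, $\|Y_{U^*}\|^2\le1+C\theta^2$ by (13) with $N=I$.

For a unit vector $v$, put $v'=\chi Y_Vv$, and let $N=\hat F^*\hat F+\gamma I$, which has scale $b$. Then
$$
\|F(Q)v\|^2\le\|\chi\mathbf Fv'\|^2+C\theta^2
\le v'^*\widetilde Nv'+C\theta^2
\le v^*Nv+C\theta^2.
$$
The second inequality applies $g_k(Q_k)\le\gamma$ to each component of $v'$. The third uses $v'=Y_Vv+O(\theta^2)$ and (13). Hence $\rho_2(Q)\le\rho^\star+C\theta^2$. ∎

### E. Proof of Proposition 1 for $q=\infty$

Choose $\varrho=O(R)$ and a $1/R$-Lipschitz function $\psi_k$ with values in $[0,1]$, equal to one on $B(k,\varrho)$ and to zero outside $B(k,\varrho+R)$. Up to an error $Ce^{-cR}$, the system $T$ has bandwidth $O(R)$. We may therefore choose $\varrho$ so that
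$$
\|\chi_kT(I-\psi_k)\|_{\mathcal L_1}\le C/R.\tag{14}
$$
Restrict the local parameter to have nonzero columns only in $B(k,\varrho+R)$, and use the cost
$$
g_k(Q)=\sup_{\|w\|_\infty\le1}\big(\|\chi_kF(Q)w\|_\infty-\|\psi_k\hat Fw\|_\infty\big).
$$
The parameter (11) then has bandwidth $O(R)$ and norm at most $C_0$.

Define $\mu(X)$ like $\|X\|_{\mathcal L_1}$, but with the entries of $X^{[i,j]}$ weighted by $d(i,j)$. The triangle inequality gives
$$
\mu(XY)\le\mu(X)\|Y\|_{\mathcal L_1}+\|X\|_{\mathcal L_1}\mu(Y),\qquad
\|X\psi_k-\psi_kX\|_{\mathcal L_1}\le\mu(X)/R.
$$
By Appendix A, $\mu(U),\mu(V)\le C$ and $\mu(\hat F)\le Cb$.

Take any $Q^\circ\in\mathtt{NS}(\mathcal G')_{\rm stab}$ of norm at most $C_0$. Then $Q^\circ\psi_k$ is locally feasible. By (14) and the commutator bound, in $\mathcal L_1$ norm,
$$
\chi_kF(Q^\circ\psi_k)=\chi_kF(Q^\circ)\psi_k+O(1/R),\qquad
\psi_k\hat F=\hat F\psi_k+O(\theta).
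$$
Since $\|\psi_kw\|_\infty\le\|w\|_\infty$, we obtain $g_k(Q^\circ\psi_k)\le\rho_\infty(Q^\circ)+C\theta$. By (10), $g_k(Q_k)\le\rho^\star+C\theta$.

Finally, (9) and $\mu(U)\le C$ show that block row $i$ of $F(Q)$ is within $C/R$ of the convex combination
$$
\sum_k\varphi_k(i)^2F(Q_k)^{[i,:]}.
$$
Every center appearing in this combination has $\chi_k(i)=1$. Thus, for $\|w\|_\infty\le1$,
$$
\|F(Q)w\|_\infty\le\max_k\|\chi_kF(Q_k)w\|_\infty+C/R
\le\|\hat Fw\|_\infty+\rho^\star+C\theta.
$$
This is the required bound.

When $\hat F=0$, the argument uses only that $T$ has norm $O(1)$ and is within $Ce^{-cR}$ of a system of bandwidth $O(R)$ computable at radius $O(R)$. The system $-U\hat QV$ has these properties, which proves the last assertion. ∎
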